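# Coupling Treatment Assignments for Efficient Time-Varying Treatment Effect Estimation at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Micro-randomized trials often have more decision points $T$ than participants $N$, and a treatment may influence everything recorded after it. The best linear use of $d$ auxiliary variables then involves $Td$ unknown coefficients. We show that these coefficients need not be estimated. We couple the assignments of different participants while leaving the law of each participant's trajectory, and hence every causal excursion effect, unchanged. The usual estimator then has essentially the precision of the oracle adjustment. The guarantee is a finite-sample inequality that holds for every $T$, under arbitrary carryover, and with rolling enrollment.

The same precision cannot in general be obtained by analysis alone. Over a linear class of models, the minimax relative excess risk is of order $\min(1,d/N)$ with coupling, up to a logarithm. Under independent randomization it is at least of order $\min(1,Td/N)$. Finally, for exogenous auxiliary variables and every fixed $N$, we determine the exact limit of the minimax risk over coupled designs and all estimators as $T\to\infty$. It is the value of a one-time balancing game and requires no regression adjustment.

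*Keywords:* Causal Excursion Effect; Covariate Balance; Coupling; Micro-randomized Trials; Minimax Risk; Semiparametric Efficiency.

## 1 Introduction

A micro-randomized trial (MRT) assigns a treatment to each participant at many decision points. HeartSteps, for example, followed a few dozen people over 210 decision points (Qian et al., 2022). The usual targets are causal excursion effects, estimated by weighted and centered least squares (WCLS; Boruvka et al., 2018). These trials also record many auxiliary variables that could make the estimates more precise.

With one decision point, Lin (2013) showed that a fully interacted regression never loses asymptotic precision, whatever the outcome model. Shi, Wu and Dempsey (2023) sought the longitudinal counterpart. They observed that adjusting separately at each decision point creates a number of nuisance parameters that grows with $T$, and proposed a pooled method, A2-WCLS. Its efficiency guarantee requires a correct effect model and exogenous residuals. Cheng, Bell and Qian (2026) proved a guarantee of Lin's type without carryover. They also showed that, with carryover, adjustment can hurt even when it uses the true outcome regression.

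This paper asks whether the full benefit of time-specific adjustment is available in a long trial with unrestricted carryover. The answer depends on when the auxiliary variables are used. After independent randomization, the benefit can be lost entirely. If they are used to coordinate the randomization, it can be kept at every horizon.

**Main Contributions.** (1) We construct designs under which WCLS matches the oracle time-specific adjustment, with a remainder that has no factor depending on $T$ (Theorem 4.1). No Markov, mixing, stationarity or outcome-model assumption is made. With rich auxiliary variables the semiparametric bound is attained (Corollary 4.2), and Wald inference is valid (Theorem 4.4). (2) We prove that coupling reduces the minimax cost from at least order $Td/N$ to order $d/N$, up to a logarithm. Without coupling, the unadjusted estimator is asymptotically minimax when $T/N\to\infty$ (Theorem 4.5). Balancing and adjustment, which are first-order equivalent in classical experiments, are therefore not equivalent in long trials. (3) We identify the exact long-horizon minimax risk for every $N$ (Theorem 4.6).

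Section 2 gives the setting and reviews earlier work. Section 3 defines the designs, and Section 4 states the theorems. Section 5 lists practical properties, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Preliminaries

Participant $j=1,\dots,N$, with $N\ge2$, contributes a trajectory $O_j$ of the form
$$O=(X_1,A_1,\dots,X_T,A_T,X_{T+1}).$$
Here $A_t\in\{0,1\}$, and $X_t$ takes values in a standard Borel space and includes the outcome $Y_t$. The history is $H_t=(\bar X_t,\bar A_{t-1})$, so $H_{T+1}=O$. The protocol specifies treatment probabilities $p_t=p_t(H_t)$. Write
$$\xi_t=A_t-p_t,\qquad v_t=p_t(1-p_t).$$

**Assumption 2.1.** The arrays of potential outcomes $\{X_{t,j}(\bar a_{t-1})\}$ are i.i.d. over $j$, and $X_{t,j}=X_{t,j}(\bar A_{t-1,j})$. For some known $v_0>0$, $v_t\in\{0\}\cup[v_0,1/4]$.

This assumption holds throughout. The case $v_t=0$ covers times when a participant is unavailable. We write $P$ for the law of one trajectory under the protocol, $P\psi$ for a mean under it, and $\mathbb P_N$ for the sample average. The symbols $\mathbb E$ and $\operatorname{Var}$ without subscripts refer to the whole trial.

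The auxiliary variables $Z_t=Z_t(H_t)$ lie in $\mathbb R^d$ or in a separable Hilbert space, with inner product written $z^\top b$. They are scaled so that $\|Z_t\|\le1$, and may include past treatments and outcomes.

### 2.1 Causal Excursion Effects and the Oracle Adjustment

For a lag $\Delta$ and moderators $S_t$, WCLS minimizes
$$\mathbb P_N\sum_t W_t\big\{Y_{t+\Delta}-g_t(H_t)^\top\alpha-(A_t-\tilde p_t)f_t(S_t)^\top\beta\big\}^2,$$
where the weights $W_t$ and centering probabilities $\tilde p_t$ are known. With $\vartheta=(\alpha,\beta)$, the normal equations have the form $\mathbb P_N(u-B\vartheta)=0$ for a vector $u(O)$ and a matrix $B(O)$. The $\beta$ component of $\vartheta^\star=(PB)^{-1}Pu$ gives the causal excursion effect, or its projection on $f_t$. A contrast $\zeta^\top\hat\vartheta$ has influence function
$$\psi=\zeta^\top(PB)^{-1}(u-B\vartheta^\star).\tag{1}$$

We therefore study $\mathbb P_N\psi$ for an arbitrary $\psi\in L^2(P)$. Define
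$$D_t=\mathbb E_P[\psi\mid H_t]-\mathbb E_P[\psi\mid H_{t-1},A_{t-1}],\qquad c_t=\mathbb E_P[\psi\mid H_t,A_t=1]-\mathbb E_P[\psi\mid H_t,A_t=0],$$
with $D_1=\mathbb E_P[\psi\mid H_1]-P\psi$, and $c_t=0$ when $v_t=0$. Telescoping gives the orthogonal decomposition
$$\psi-P\psi=\sum_{t=1}^{T+1}D_t+\sum_{t=1}^T\xi_tc_t.\tag{2}$$
Put $V=\operatorname{Var}_P\psi$ and $V_{\rm eff}=\sum_tPD_t^2$. Then $V_{\rm eff}$ is the efficiency bound for $P\psi$ when only the protocol is known. Removing the second sum in (2) is the classical projection off the treatment scores (Robins, Rotnitzky and Zhao, 1994; Guo, Richardson and Robins, 2021).

A time-specific adjustment with coefficients $b=(b_1,\dots,b_T)$ has variance
$$V(b):=\operatorname{Var}_P\Big(\psi-\sum_t\xi_tZ_t^\top b_t\Big)=V_{\rm eff}+\sum_tP\big[v_t(c_t-Z_t^\top b_t)^2\big].\tag{3}$$
We call $\inf_bV(b)$ the *oracle variance*. Every function of $(H_t,A_t)$ with conditional mean zero given $H_t$ is $\xi_t$ times a function of $H_t$. For suitable $Z_t$, (3) therefore covers both pre-treatment augmentation and the centered post-treatment terms of A2-WCLS.

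For illustration take $p_t=1/2$, $\Delta=1$, and no moderators or controls. WCLS is then exactly $\mathbb P_N\psi$ with
$$\psi=\frac4T\sum_{t=1}^T\xi_tY_{t+1}.\tag{4}$$
Let $\mu_t(a)=\mathbb E_P[Y_{t+1}\mid H_t,A_t=a]$ and $\tau_t=\mu_t(1)-\mu_t(0)$. Then
$$c_t=\frac2T\{\mu_t(1)+\mu_t(0)\}+\frac1T\sum_{s>t}\big\{\mathbb E_P[\tau_s\mid H_t,A_t=1]-\mathbb E_P[\tau_s\mid H_t,A_t=0]\big\}.$$
Outcome regression targets the first term. The second is the influence of the current treatment on all later treatment effects, as in habituation.

### 2.2 Literature Review: Balancing by Design

For $T=1$, balancing covariates and adjusting for them give the same first-order variance (Li and Ding, 2020), and dependent assignment does not beat the efficiency bound (Armstrong, 2022). Kallus (2018) formulated balance as a game. Harshaw et al. (2024) proved a ridge regression bound for the Gram–Schmidt walk design. Cytrynbaum (2026) used that bound and the $T=1$ case of identity (5) below to obtain finite-sample efficiency rates. Arbour et al. (2022) gave an online design based on the walk of Alweiss, Liu and Sawhney (2021), with a logarithmic factor multiplying the ridge bound.

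Balancing at every period has also been proposed. The closest work is Zeng et al. (2026), who rerandomize across units in each period and develop inference without carryover and with first-order carryover. Wen et al. (2026) optimize a surrogate error bound built on a linear working model, and arXiv:2612.16068 studies stagewise matching. Coupling trajectories while preserving their marginal laws is an established Monte Carlo idea (Craiu and Meng, 2005; L'Ecuyer, Lécot and Tuffin, 2008). To our knowledge, earlier work gives neither an oracle guarantee uniform in $T$ under unrestricted carryover nor the minimax results of Section 4.3.

## 3 Design and Inferential Method

We keep the WCLS estimator and change the joint law of the assignments. Table 1 previews the consequences.

**Table 1.** Worst-case relative excess of the mean squared error over $\sigma^2/N$, for the class in Theorem 4.5 with $\rho=\sigma$.

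| Assignments | Estimator | Relative excess |
|---|---|---|
| Independent | Unadjusted WCLS | $1$ |
| Independent | Any | at least $\frac1{13}\min(1,Td/N)$, and at least $1-o(1)$ if $T/N\to\infty$ |
| Any coupled design | Any | at least $\frac1{36}\min(1,d/N)$ |
| Synchronous design | Unadjusted WCLS | at most $74\,d\log(2N)/N$ for every $T$ |

### 3.1 Coupled Designs

Excursion effects depend on the protocol, so a design must not change what an individual participant experiences. Let $\omega_0,\dots,\omega_T$ be independent random seeds, independent of the potential outcomes.

**Condition 3.1 (Coupled design).** The vector $(A_{t,1},\dots,A_{t,N})$ is a function of $H_{t,1},\dots,H_{t,N}$ and $\omega_0,\dots,\omega_t$. For all values of the other arguments, the average of $A_{t,j}$ over $\omega_t$ is $p_t(H_{t,j})$.

Independent randomization is a special case. Let $\mathcal F_t$ be generated by all the histories $H_{t,j}$ and by $\omega_0,\dots,\omega_{t-1}$.

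**Lemma 3.2.** *Under any coupled design:*

1. *Each $O_j$ has law $P$.*
2. *For $\psi\in L^2(P)$ and fixed $w\in\mathbb R^N$,*
$$\operatorname{Var}\Big(\sum_jw_j\psi(O_j)\Big)=\|w\|^2V_{\rm eff}+\sum_{t=1}^T\mathbb E\Big(\sum_jw_j\xi_{t,j}c_{t,j}\Big)^2.\tag{5}$$
3. *An estimator that is unbiased for the mean of $\psi$ under every law of the potential outcomes for which $\psi$ is square integrable has variance at least $V_{\rm eff}/N$.*

Thus the excess variance is a sum of one-time imbalances. Dependence between participants creates no further terms, however long the trial runs.

**Example 3.3 (Complete randomization at each decision point).** Let $p_t=1/2$ and let $N$ be even. At each $t$, treat a fresh random half of the participants. The conditional variance of $\sum_j\xi_{t,j}c_{t,j}$ is $\frac{N}{4(N-1)}\sum_j(c_{t,j}-\bar c_t)^2$, where $\bar c_t$ is the sample mean. Hence
$$N\operatorname{Var}(\mathbb P_N\psi)\le V_{\rm eff}+\frac N{N-1}\sum_t\frac{\operatorname{Var}_P(c_t)}4 .$$
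Up to the factor $N/(N-1)$, this is the variance obtained by knowing all $T$ optimal time-specific intercepts.

### 3.2 Proposed Designs

Fix a tuning constant
$$\lambda\ge6\log(2N^3/v_0).\tag{6}$$
At decision point $t$, write $z_j,p_j,v_j$ for $Z_{t,j},p_{t,j},v_{t,j}$. For $i<j$, define $L_{ij}$ in one of two ways:
$$\begin{aligned}
\text{rolling design:}\quad&L_{ij}=\lambda^{-1}z_i^\top J_{i+1}\cdots J_{j-1}z_j,&&J_k=I-\lambda^{-1}v_kz_kz_k^\top;\\
\text{synchronous design:}\quad&L_{ij}=z_i^\top G_i^{-1}z_j,&&G_i=\lambda I+\textstyle\sum_{k\ge i}v_kz_kz_k^\top .
\end{aligned}$$
For $j=1,\dots,N$ in turn:

1. Form the partial sums $\sum_{i\le k}L_{ij}\eta_i$ for $k=0,\dots,j-1$. Let $M_j$ be the first that exceeds $7/8$ in absolute value, or the last if none does.
2. Treat participant $j$ with probability $q_j=p_j-v_jM_j$.
3. Record $\eta_j=A_{t,j}-q_j$.

The procedure restarts at every decision point. The analysis uses the protocol probabilities $p_j$, not $q_j$.

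The synchronous design needs all participants' time-$t$ records at once. The rolling design needs only the time-$t$ records of participants $1,\dots,j$. It can be run even if each participant finishes before the next enrolls.

The martingale updating of probabilities follows Bondesson and Thorburn (2008), and the rolling feedback is that of the self-balancing walk. The two choices of $L_{ij}$ correspond to online gradient descent (Cesa-Bianchi, Long and Warmuth, 1996) and to the forecaster of Vovk (2001) and Azoury and Warmuth (2001). The proof shows that the imbalance of $c_t$ is controlled by the loss these algorithms would incur if they could observe $c_{t,j}$ without noise. The design itself never observes or estimates $c_t$.

## 4 Theoretical Results

### 4.1 Efficiency of the Proposed Designs

**Theorem 4.1 (Oracle inequality).** *Both designs satisfy Condition 3.1. Under either one, for every $N$, $T$, $P$ and $\psi\in L^2(P)$, the average $\mathbb P_N\psi$ is unbiased and*
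$$N\operatorname{Var}(\mathbb P_N\psi)\le\inf_b\Big\{V(b)+\frac\lambda N\sum_t\|b_t\|^2\Big\}+\frac{V-V_{\rm eff}}{3\lambda}+\frac{V-V_{\rm eff}}N.\tag{7}$$
*For the synchronous design with $Z_t\in\mathbb R^d$, the term $(V-V_{\rm eff})/(3\lambda)$ may be replaced by*
$$\frac{d\log(1+N)}{4N}\sum_t\|c_t\|_\infty^2 .$$

Taking $b=0$ shows that the variance never exceeds $1+1/(3\lambda)+1/N$ times its value under independent randomization. This holds for all $\psi$ at once and for any choice of auxiliary variables.

**Corollary 4.2.** *Let $N\to\infty$ with $v_0$ fixed, and let $T$, $P$ and $\psi$ vary arbitrarily with $N$. Use either design.*

1. *Suppose $Z_t\in\mathbb R^d$, $d\log N=o(N)$, and $P[v_tZ_tZ_t^\top]\succeq(\epsilon_0/d)I$ for all $t$ and a fixed $\epsilon_0>0$. With equality in (6),*
$$N\operatorname{Var}(\mathbb P_N\psi)\le\inf_bV(b)+o(V).$$
2. *Let $\tilde H_t$ be a function of $H_t$ with values in a fixed compact metric space $\mathcal X$. Let $Z_t=\Phi(\tilde H_t)$ for a fixed continuous $\Phi$ such that the functions $\Phi^\top b$ are dense in $C(\mathcal X)$. Suppose $c_t=\gamma_th_t(\tilde H_t)$ whenever $v_t>0$, where the $h_t$ lie in a fixed compact subset of $C(\mathcal X)$ and $\sum_t\gamma_t^2=O(V_{\rm eff})$. With $\lambda=\sqrt N$,*
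$$N\operatorname{Var}(\mathbb P_N\psi)=(1+o(1))V_{\rm eff}.$$

Part 1 is Lin's guarantee at every horizon. In part 2, $\mathcal X$ may be a space of entire bounded histories with the product topology, so finite memory is not required.

### 4.2 Estimating the Variance

Participants are now dependent, so the sandwich estimator must be clustered differently. Split them in advance into $K$ cohorts of size $n\ge2$, with $N=Kn$. Run either design independently in each cohort, with $n$ in place of $N$. Let $\mathbb P^{(k)}$ be the average over cohort $k$. For $\psi$ in (1) with $\zeta\ne0$, put
$$s^2=n\operatorname{Var}(\mathbb P^{(1)}\psi),\qquad \hat s^2=\frac nK\sum_{k=1}^K\big[\zeta^\top(\mathbb P_NB)^{-1}\mathbb P^{(k)}(u-B\hat\vartheta)\big]^2.$$
Theorem 4.1 and Corollary 4.2 apply to $s^2$, with $n$ in place of $N$.

**Assumption 4.3.** The dimension of $\vartheta$ and the constant $v_0$ are fixed. The matrices $PB$ and $\Sigma=\operatorname{Var}_P\{(PB)^{-1}(u-B\vartheta^\star)\}$ are finite and nonsingular. With $\tilde B=\Sigma^{-1/2}(PB)^{-1}B\Sigma^{1/2}$,
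$$P\psi^4=O(V_{\rm eff}^2),\qquad P\|\tilde B-I\|^2=o(N).$$

For fixed $P$, the displayed conditions hold if $V_{\rm eff}>0$ and $u,B$ have fourth moments.

**Theorem 4.4.** *Let $K\to\infty$, with $n$, $T$ and $P$ varying arbitrarily subject to Assumption 4.3. Then $\hat s/s\to1$ in probability, and*
$$\sqrt N\,\zeta^\top(\hat\vartheta-\vartheta^\star)/\hat s\ \to\ \mathcal N(0,1)\quad\text{in distribution}.$$

Since $K$ may grow arbitrarily slowly, the precision in Corollary 4.2 carries over to confidence intervals.

### 4.3 Minimax Comparison of Design and Adjustment

In this subsection $T\ge2$, $p_t=1/2$, $X_t=(Y_t,Z_t)$, and $\psi$ is given by (4). The target is the fully marginal effect $\beta(P)=P\psi$. For a class $\mathcal P$ of laws, define
$$\mathcal R(\mathcal P)=\inf_{\text{coupled designs}}\ \inf_{\hat\beta}\ \sup_{P\in\mathcal P}\mathbb E\{\hat\beta-\beta(P)\}^2.$$
The inner infimum is over all estimators. Let $\mathcal R^{\rm ind}(\mathcal P)$ be the same quantity with the design fixed at independent randomization.

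For $\sigma,\rho>0$, let $\mathcal P_d$ consist of the laws with $Z_t\in\mathbb R^d$, $\|Z_t\|_1\le1$, and
$$V_{\rm eff}\le\sigma^2,\qquad c_t=Z_t^\top b_t,\qquad\sum_t\|b_t\|_\infty^2\le4\rho^2.$$
Indicators of $d$ categories and B-spline bases satisfy the condition on $Z_t$. Under independent randomization, the worst-case risk is $(\sigma^2+\rho^2)/N$ for the unadjusted estimator and $\sigma^2/N$ for the oracle adjustment.

**Theorem 4.5 (Separation).**

1. *For all $N,T,d$,*
$$\frac1{36}\min\Big(1,\frac dN\Big)\min(\rho^2,T\sigma^2)\ \le\ N\mathcal R(\mathcal P_d)-\sigma^2\ \le\ \rho^2\min\Big(1,\frac{74\,d\log(2N)}N\Big).$$
2. *For all $N,T,d$,*
$$N\mathcal R^{\rm ind}(\mathcal P_d)-\sigma^2\ \ge\ \frac1{13}\min\Big(\rho^2,\frac{Td}N\sigma^2\Big).$$
3. *If $T\to\infty$ and $T\sigma^2/(N\rho^2)\to\infty$, then $N\mathcal R^{\rm ind}(\mathcal P_d)/(\sigma^2+\rho^2)\to1$.*

The natural scale is $\sigma^2\asymp\rho^2\asymp1/T$. On that scale, the laws used for the lower bounds in parts 1 and 2 have noise of constant order, and each treatment changes each later effect by only $O(1/T)$. Weak but persistent carryover is enough to produce the separation.

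Our last result is exact for each $N$. Let $\mu$ be a law for the auxiliary variable. Let $\mathcal C$ be a nonempty set of bounded measurable functions that is compact in the supremum norm. Let $\mathcal P_{\mu,\mathcal C}$ consist of the laws under which $Z_t$ has law $\mu$ given $(H_{t-1},A_{t-1})$, and
$$V_{\rm eff}\le\sigma^2/T,\qquad c_t=b_th_t(Z_t),\qquad h_t\in\mathcal C,\qquad\sum_tb_t^2\le1/T .$$

A *one-time strategy* is a pair $\mathsf s=(w,\mathsf D)$. Here $w\in\mathbb R^N$ has $\sum_jw_j=1$, and $\mathsf D$ is a conditional law of $(A_1,\dots,A_N)$ given $(Z_1,\dots,Z_N)$ with all marginal probabilities $1/2$. For $Z_j$ i.i.d. from $\mu$, define
$$\mathcal L(\mathsf s,h)=\sigma^2\|w\|^2+\mathbb E\Big(\sum_jw_j(A_j-\tfrac12)h(Z_j)\Big)^2,\qquad \mathcal V_N=\inf_{\mathsf S}\sup_{h\in\mathcal C}\mathbb E\,\mathcal L(\mathsf S,h).$$
The infimum is over random strategies $\mathsf S$ with finitely many values.

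**Theorem 4.6 (Exact minimax risk of a long trial).** *Fix $\sigma,\mu,\mathcal C$. For all $N$ and $T$, $T\mathcal R(\mathcal P_{\mu,\mathcal C})\le\mathcal V_N$. If $T/N^2\to\infty$, and in particular if $N$ is fixed and $T\to\infty$, then*
$$T\,\mathcal R(\mathcal P_{\mu,\mathcal C})/\mathcal V_N\to1.$$
*The value $\mathcal V_N$ is approached by drawing a nearly optimal $(w,\mathsf D)$ before the trial, using $\mathsf D$ at every decision point, and reporting $\sum_jw_j\psi(O_j)$.*

Balancing games are usually posed for a fixed estimator. Theorem 4.6 shows that in a long trial such a game determines the minimax risk over all estimators. For example, let $\mathcal C$ contain only the constant $2\rho$ and let $N$ be even. Then $\mathcal V_N=\sigma^2/N$, attained by Example 3.3. The proof of Theorem 4.5(3) gives $(\sigma^2+\rho^2)/N$ as the corresponding limit under independent randomization.

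## 5 Properties

We assess the designs against the five criteria used by Shi, Wu and Dempsey (2023).

**Valid inference.** The estimand is unchanged, and the only change to the analysis is to cluster standard errors by cohort.

**Robustness.** Theorem 4.1 uses no model for outcomes or effects. A poor choice of auxiliary variables costs at most a factor $1+o(1)$.

**Finite-sample performance.** Inequality (7) is nonasymptotic. Because of (6), it guarantees substantial gains only when the cohort size is large compared with $d\log N$. Example 3.3 is informative in small trials.

**Applicability.** One design serves all outcomes, lags and moderators. Theorem 4.1 also applies to estimating functions for binary outcomes, and to those that already include an outcome regression or improved time weights.

**Computation.** A decision point costs $O(N^2d)$ operations for the rolling design and $O(N^2d+Nd^2)$ for the synchronous design.

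## 6 Discussion

In a long MRT, an analyst who wants the oracle adjustment may have to learn $Td$ coefficients from $N$ trajectories. A designer has $N$ new assignments at each decision point and only $d$ quantities to balance. Our results show that this difference changes the minimax risk.

There are several limitations. The bounds in Theorem 4.5(1) differ by a logarithm, and the rate $d\log N/N$ is proved only for the synchronous design. The minimax results concern the fully marginal effect with $p_t=1/2$. They do not cover rolling designs that use an earlier participant's records from later study times. The separation uses long-range carryover that varies freely with $t$, and analysis can do better when carryover is short or smooth in time. Finally, we have not studied the designs numerically.

## Appendix A: Proof of Lemma 3.2

Put $\mathcal G_0=\sigma(\omega_0)$ and $\mathcal G_t=\mathcal F_t\vee\sigma(\omega_t)$. Let $Q_t(\cdot\mid\bar x_{t-1},\bar a_{t-1})$ be the conditional law of $X_t(\bar a_{t-1})$ given $\bar X_{t-1}(\bar a_{t-2})=\bar x_{t-1}$. We claim that
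$$\text{given }\mathcal G_{t-1},\text{ the }X_{t,j}\text{ are independent with laws }Q_t(\cdot\mid H_{t-1,j},A_{t-1,j}).\tag{8}$$
Fix an array of treatments up to time $t-1$. The event that this array is assigned is determined by $\omega_0,\dots,\omega_{t-1}$ and the potential histories along the array up to time $t-1$. On that event, these variables generate $\mathcal G_{t-1}$. Independence of the participants and the seeds gives (8).

**Part 1.** Given $\mathcal F_t$, $A_{t,j}$ is Bernoulli with mean $p_t(H_{t,j})$. This law and the law in (8) depend only on participant $j$'s own past. They are the factors of $P$, so $O_j$ has law $P$.

**Part 2.** Apply (2) to each participant. The sums $\sum_jw_jD_{t,j}$ and $\sum_jw_j\xi_{t,j}c_{t,j}$ are martingale differences along $\mathcal G_0\subset\mathcal F_1\subset\mathcal G_1\subset\cdots$, so they are orthogonal. By (8) and part 1, the first has variance $\|w\|^2PD_t^2$.

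**Part 3.** Let $D_t'(H_t)$ be bounded with $\int D_t'\,dQ_t=0$. For small $|\varepsilon|$, the kernels $(1+\varepsilon D_t')Q_t$ define potential outcomes, generated along the tree of treatment sequences. By (8), the likelihood ratio of the trial is $\prod_{t,j}(1+\varepsilon D'_{t,j})$, a polynomial in $\varepsilon$ with bounded coefficients.

For an unbiased $\hat\theta$ of finite variance, differentiation at zero gives
$$\operatorname{Cov}\Big(\hat\theta,\sum_{t,j}D'_{t,j}\Big)=\sum_tP[D_tD_t'].$$
Also $\operatorname{Var}(\sum_{t,j}D'_{t,j})=N\sum_tPD_t'^2$. Apply Cauchy–Schwarz and let $D_t'\to D_t$ in $L^2(P)$. ∎

## Appendix B: Proofs of Theorem 4.1 and Corollary 4.2

### B.1 One Decision Point

Treat $(z_j,p_j)_{j\le N}$ and $c\in\mathbb R^N$ as fixed, and drop the index $t$. Put
$$U=\sum_jc_j(A_j-p_j),\qquad\Lambda=\sum_jv_jc_j^2,\qquad R=\min_b\Big\{\sum_jv_j(c_j-z_j^\top b)^2+\lambda\|b\|^2\Big\}\le\Lambda.$$

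**Lemma B.1.** *Both procedures are well defined, $\mathbb EA_j=p_j$, and*
$$\mathbb EU^2\le R+\frac\Lambda{3\lambda}+\frac\Lambda N,\qquad\mathbb EU^4\le\frac{65\Lambda^2}{v_0^2}.$$
*For the synchronous design in dimension $d$, $\Lambda/(3\lambda)$ may be replaced by $\frac14d\log(1+N)\max_jc_j^2$.*

*Proof.* **Step 1: the coefficients.** Each $J_k$ is a contraction and $G_i\succeq\lambda I$, so $|L_{ij}|\le1/\lambda$. We show that
$$\sum_{i<j}v_iL_{ij}^2\le1/\lambda.\tag{9}$$

For the rolling design, set $z_j'=z_j$ and $z_i'=J_iz_{i+1}'$ for $i<j$. Then $L_{ij}=z_i^\top z'_{i+1}/\lambda$, and
$$\|z'_{i+1}\|^2-\|z'_i\|^2=\frac{v_i}\lambda\Big(2-\frac{v_i\|z_i\|^2}\lambda\Big)(z_i^\top z'_{i+1})^2\ge\lambda v_iL_{ij}^2.$$
Summing over $i$ gives (9).

For the synchronous design, let $G_{N+1}=\lambda I$ and $\ell_i=v_iz_i^\top G_i^{-1}z_i\le1/(4\lambda)$. The Sherman–Morrison formula gives
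$$G_{i+1}^{-1}-G_i^{-1}=\frac{v_iG_i^{-1}z_iz_i^\top G_i^{-1}}{1-\ell_i}\succeq v_iG_i^{-1}z_iz_i^\top G_i^{-1}.\tag{10}$$
Hence the sum in (9) is at most $z_j^\top G_j^{-1}z_j\le1/\lambda$.

**Step 2: the marginals.** By (6), $\lambda\ge8$. Inductively $|\eta_i|\le1$ for $i<j$, so $|M_j|\le7/8+1/\lambda\le1$. Since
$$q_j=p_j\{1-(1-p_j)M_j\},\qquad1-q_j=(1-p_j)(1+p_jM_j),$$
we have $q_j\in[0,1]$ and $q_j(1-q_j)\le2v_j$.

The $\eta_i$ are martingale differences, so optional stopping gives $\mathbb EM_j=0$. Therefore $\mathbb EA_j=\mathbb Eq_j=p_j$. By concavity, $\mathbb E\eta_j^2=\mathbb E[q_j(1-q_j)]\le v_j$.

**Step 3: stopping is rare.** Consider a martingale started at zero, with increments bounded in absolute value by $a$ and predictable variation bounded by $v$. Freedman's (1975) inequality bounds the probability that its absolute value ever reaches $x$ by $2\exp\{-x^2/(2v+2ax/3)\}$.

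By Steps 1 and 2, we may take $a=1/\lambda$, $v=2/\lambda$ and $x=7/8$. Let $E$ be the event that some partial sum, for some $j$, exceeds $7/8$ in absolute value. Then
$$\Pr(E)\le2Ne^{-\lambda/6}\le v_0/N^2.$$
Outside $E$ we have $A_j-p_j=\eta_j-v_j\sum_{i<j}L_{ij}\eta_i$, so $U$ equals
$$U'=\sum_i\eta_i(c_i-\hat c_i),\qquad\hat c_i=\sum_{j>i}L_{ij}v_jc_j.$$
Always $U^2\le N\sum_{j:v_j>0}c_j^2\le N\Lambda/v_0$. The $\hat c_i$ are nonrandom, and consequently
$$\mathbb EU^2\le\mathbb EU'^2+\frac\Lambda N\le\sum_iv_i(c_i-\hat c_i)^2+\frac\Lambda N.\tag{11}$$

**Step 4: the rolling design.** Put $\hat b_{N+1}=0$ and $\hat b_i=J_i\hat b_{i+1}+v_ic_iz_i/\lambda$. Unrolling the recursion gives $\hat c_i=z_i^\top\hat b_{i+1}$. With $e_i=c_i-\hat c_i$, we thus have $\hat b_i=\hat b_{i+1}+v_ie_iz_i/\lambda$.

For any $b$, let $r_i=c_i-z_i^\top b$. Then
$$\lambda\big(\|\hat b_i-b\|^2-\|\hat b_{i+1}-b\|^2\big)=2v_ie_i(r_i-e_i)+\frac{v_i^2e_i^2\|z_i\|^2}\lambda\le v_ir_i^2-\Big(1-\frac1{4\lambda}\Big)v_ie_i^2.$$
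Sum over $i$ and minimize over $b$. This gives $\sum_iv_ie_i^2\le R/\{1-1/(4\lambda)\}\le R+\Lambda/(3\lambda)$.

**Step 5: the synchronous design.** Put $y_i=\sum_{k\ge i}v_kc_kz_k$ and $F_i=y_i^\top G_i^{-1}y_i$. Then $\hat c_i=z_i^\top G_i^{-1}y_{i+1}$, $F_{N+1}=0$ and $R=\Lambda-F_1$. Expanding $y_i=y_{i+1}+v_ic_iz_i$ and using (10),
$$F_i\le F_{i+1}-v_i\hat c_i^2+2v_ic_i\hat c_i+v_i\ell_ic_i^2.$$
Summing over $i$,
$$\sum_iv_i(c_i-\hat c_i)^2\le R+\sum_iv_i\ell_ic_i^2.$$
The last sum is at most $\Lambda/(4\lambda)$. In dimension $d$,
$$\ell_i=1-\frac{\det G_{i+1}}{\det G_i}\le\log\frac{\det G_i}{\det G_{i+1}},$$
so $\sum_i\ell_i\le d\log(1+N)$. This gives the alternative bound. With (11), the second-moment claims follow.

**Step 6: the fourth moment.** We have $|\eta_i|\le1$, and $\eta_i=0$ if $v_i=0$. Steps 4 and 5 give $\sum_{i:v_i>0}(c_i-\hat c_i)^2\le2\Lambda/v_0$. Integrating Azuma's inequality gives $\mathbb EU'^4\le16(2\Lambda/v_0)^2$. The event $E$ contributes at most $(v_0/N^2)(N\Lambda/v_0)^2\le\Lambda^2/v_0^2$. ∎

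### B.2 Proof of Theorem 4.1

Lemma B.1 gives Condition 3.1, so unbiasedness follows from Lemma 3.2. Fix $b_1,\dots,b_T$ and put $U_t=\sum_j\xi_{t,j}c_{t,j}$. Apply Lemma B.1 conditionally on $\mathcal F_t$, bounding $R$ by the value of its objective at $b_t$. Since each trajectory has law $P$,
$$\frac{\mathbb EU_t^2}N\le P\big[v_t(c_t-Z_t^\top b_t)^2\big]+\frac\lambda N\|b_t\|^2+\Big(\frac1{3\lambda}+\frac1N\Big)P[v_tc_t^2].$$
Sum over $t$ and use (3), (5) with $w_j=1/N$, and $\sum_tP[v_tc_t^2]=V-V_{\rm eff}$. This proves (7). The alternative bound in Lemma B.1 gives the last assertion in the same way. ∎

### B.3 Proof of Corollary 4.2

In part 1, the minimizer $b_t$ of (3) is a weighted least squares coefficient. Hence $(\epsilon_0/d)\|b_t\|^2\le P[v_tc_t^2]$. The excess in (7) is at most
$$V\Big\{\frac{\lambda d}{\epsilon_0N}+\frac1{3\lambda}+\frac1N\Big\}=o(V).$$

In part 2, fix $\varepsilon>0$. By compactness and density there is a constant $C_\varepsilon$ such that every $h_t$ is uniformly within $\varepsilon$ of some $\Phi^\top b_t'$ with $\|b_t'\|\le C_\varepsilon$. Use $b_t=\gamma_tb_t'$ in (7). Since $V-V_{\rm eff}=O(\sum_t\gamma_t^2)$, the excess over $V_{\rm eff}$ is at most $\{\varepsilon^2+C_\varepsilon^2/\sqrt N+o(1)\}\sum_t\gamma_t^2$. Let $N\to\infty$ and then $\varepsilon\to0$. The matching lower bound follows from (5). ∎

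## Appendix C: Proof of Theorem 4.4

We use two martingale inequalities (Hall and Heyde, 1980, Theorems 2.10 and 2.12). For martingale differences $d_i$, Burkholder's inequality says that $\mathbb E(\sum d_i)^4$ and $\mathbb E(\sum d_i^2)^2$ agree up to absolute constants. Rosenthal's inequality bounds the former by a constant times $\mathbb E(\sum\mathbb E[d_i^2\mid\text{past}])^2+\sum\mathbb Ed_i^4$. Below, $C$ depends only on $v_0$.

**A moment bound.** In one cohort, $\sum_j\psi(O_j)=\sum_{t,j}D_{t,j}+\sum_tU_t$. By (8), the $D_{t,j}$ are martingale differences in lexicographic order. Burkholder's inequality and Cauchy–Schwarz give
$$\mathbb E\Big(\sum_{t,j}D_{t,j}\Big)^4\le Cn^2P\Big(\sum_tD_t^2\Big)^2.$$
Let $\Lambda_t=\sum_jv_{t,j}c_{t,j}^2$. Rosenthal's inequality and Lemma B.1 give
$$\mathbb E\Big(\sum_tU_t\Big)^4\le C\,\mathbb E\Big(\sum_t\Lambda_t\Big)^2\le Cn^2P\Big(\sum_tv_tc_t^2\Big)^2.$$
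Now $\xi_t^2\ge v_t^2\ge v_0v_t$. Applying Burkholder's inequality to (2) therefore yields
$$\mathbb E\big(\sqrt n\,\mathbb P^{(1)}\psi\big)^4\le C\,P\psi^4.\tag{12}$$

**The linear term.** Rescale $\zeta$ so that $V=1$. Assumption 4.3 implies that $P\psi^4$ is bounded and that $s^2\ge V_{\rm eff}$ is bounded away from zero. The cohorts are i.i.d. By (12), Lyapunov's theorem and Chebyshev's inequality,
$$\frac{\sqrt N\,\mathbb P_N\psi}s\to\mathcal N(0,1)\ \text{in distribution},\qquad\frac n{Ks^2}\sum_k(\mathbb P^{(k)}\psi)^2\to1\ \text{in probability}.\tag{13}$$

**The remainder.** Put
$$\tilde u=\Sigma^{-1/2}(PB)^{-1}(u-B\vartheta^\star),\qquad\tilde\zeta=\Sigma^{1/2}\zeta,\qquad\delta=\Sigma^{-1/2}(\hat\vartheta-\vartheta^\star).$$
Then $\|\tilde\zeta\|=1$, $\psi=\tilde\zeta^\top\tilde u$ and $(\mathbb P_N\tilde B)\delta=\mathbb P_N\tilde u$.

By (7) with $b=0$, every cohort average has at most twice its variance under independence. Hence $\mathbb P_N\tilde B=I+o_p(1)$ and $\mathbb P_N\tilde u=O_p(N^{-1/2})$. It follows that $\delta=O_p(N^{-1/2})$ and
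$$\zeta^\top(\hat\vartheta-\vartheta^\star)=\mathbb P_N\psi+o_p(N^{-1/2}).$$

The $k$th bracket in $\hat s^2$ equals $\tilde\zeta^\top(\mathbb P_N\tilde B)^{-1}\mathbb P^{(k)}(\tilde u-\tilde B\delta)$. The same variance bound gives
$$\frac nK\sum_k\|\mathbb P^{(k)}\tilde u\|^2=O_p(1),\qquad\frac nK\sum_k\|\mathbb P^{(k)}\tilde B\|^2\|\delta\|^2=O_p\Big(\frac{n+o(N)}N\Big)=o_p(1).$$
Thus $\hat s^2=(n/K)\sum_k(\mathbb P^{(k)}\psi)^2+o_p(1)$. Together with (13), this proves the theorem. ∎

## Appendix D: Proof of Theorem 4.5

### D.1 The Upper Bound

Independent randomization with $\mathbb P_N\psi$ gives $N\mathcal R\le N\mathcal R^{\rm ind}\le\sigma^2+\rho^2$.

For the other bound, use the synchronous design with $\lambda=18\log(2N)$, which satisfies (6). On $\mathcal P_d$ we have $\|b_t\|^2\le d\|b_t\|_\infty^2$, $\|c_t\|_\infty\le\|b_t\|_\infty$ and $V-V_{\rm eff}\le\rho^2$. Theorem 4.1 bounds $N\operatorname{Var}(\mathbb P_N\psi)-\sigma^2$ by
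$$\frac{\rho^2}N\{72d\log(2N)+d\log(1+N)+1\}\le\frac{74\rho^2d\log(2N)}N.$$

### D.2 A Bayesian Lower Bound

Let $m=\lfloor T/2\rfloor\ge T/3$. Fix a law $\mu$ and bounded vector-valued functions $\phi_1,\dots,\phi_m$. Let the $Z_t$ be i.i.d. from $\mu$ and unaffected by treatment. Stack the vectors $\xi_t\phi_t(Z_t)$, $t\le m$, into one vector $x$. Define $P_{\theta,b}$ by $Y_1=\dots=Y_{m+1}=0$ and
$$Y_{t+1}=\frac T{T-m}\,\xi_t\,(\theta+x^\top b+\epsilon_t),\qquad t>m,$$
where the $\epsilon_t$ are independent $\mathcal N(0,(T-m)\sigma^2)$ errors.

Then $\psi=\theta+x^\top b+\bar\epsilon$, with $\bar\epsilon\sim\mathcal N(0,\sigma^2)$. Hence $\beta=\theta$ and $V_{\rm eff}=\sigma^2$. Also $c_t=\phi_t(Z_t)^\top b_t$ for $t\le m$, and $c_t=0$ for $t>m$.

**Lemma D.1.** *Let $b$ have a compactly supported $C^1$ prior density with Fisher information $\tau^{-2}I$. For any coupled design and any estimator, the supremum of the risk over $\theta\in\mathbb R$ and over $b$ in the support is at least*
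$$\mathbb E\frac1{\mathbf 1^\top(\sigma^2I+\Gamma)^{-1}\mathbf 1}=\mathbb E\min_{\mathbf 1^\top w=1}w^\top(\sigma^2I+\Gamma)w,\qquad\Gamma=\tau^2(x_i^\top x_j)_{i,j\le N}.\tag{14}$$

*Proof.* The $x_j$ are $\mathcal G_m$-measurable, and the law of the trial on $\mathcal G_m$ does not depend on $(\theta,b)$. By (8), the conditional likelihood given $\mathcal G_m$ is proportional to
$$\exp\Big\{-\frac1{2\sigma^2}\sum_j\big(\psi(O_j)-\theta-x_j^\top b\big)^2\Big\}.$$
Its information matrix is $\mathcal I=\sigma^{-2}\sum_j(1,x_j^\top)^\top(1,x_j^\top)$.

Give $\theta$ an independent, compactly supported $C^1$ prior with information $\varepsilon$. The van Trees inequality (Van Trees, 1968; Gill and Levit, 1995) bounds the Bayes mean squared error matrix from below by $(\mathcal I+\mathcal J)^{-1}$, where $\mathcal J=\operatorname{diag}(\varepsilon,\tau^{-2}I)$ is the prior information. By the Schur complement and Woodbury formulas, the first diagonal entry is $\{\varepsilon+\mathbf 1^\top(\sigma^2I+\Gamma)^{-1}\mathbf 1\}^{-1}$. Average over $\mathcal G_m$ and let $\varepsilon\to0$. ∎

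We use two priors.

- *Cube prior.* The coordinates are independent with density $r^{-1}\cos^2\{\pi b/(2r)\}$ on $[-r,r]$. Then $\tau^2=r^2/\pi^2$.
- *Ball prior.* The density on $\mathbb R^m$ is proportional to $(1-\|b\|^2/r^2)_+^k$, with $k=\lceil\sqrt m\rceil+1$. The variable $y=\|b\|^2/r^2$ is $\mathrm{Beta}(m/2,k+1)$, and the squared norm of the score is $4k^2y/\{r^2(1-y)^2\}$. Its mean is $km(m+2k)/\{(k-1)r^2\}$. By rotational symmetry,
$$\tau^2=\frac{\kappa_mr^2}m,\qquad\kappa_m=\frac{m(k-1)}{k(m+2k)}<1,\qquad\kappa_m\to1.$$

We also need a scalar inequality. If $\chi\ge0$ has mean $a>0$ and variance at most $a^2\delta$, then
$$\Big\{\mathbb E\frac1{\sigma^2+\chi}\Big\}^{-1}\ge\sigma^2+\Big(\frac1a+\frac\delta{\sigma^2}\Big)^{-1}.\tag{15}$$
Indeed, Cauchy–Schwarz gives
$$\mathbb E\frac\chi{\sigma^2+\chi}\ge\frac{a^2}{\mathbb E[\chi(\sigma^2+\chi)]}\ge\frac a{\sigma^2+a+a\delta},$$
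which rearranges to (15).

### D.3 The Lower Bound in Part 1

Let $d'=\min(d,N)$. Let $\mu$ put mass $1/N$ on each of the first $d'$ basis vectors and the remaining mass on zero. Take $\phi_t(z)=z$ and the cube prior with $r^2=4\rho^2/m$. All the resulting laws lie in $\mathcal P_d$, and $\tau^2m/4=\rho^2/\pi^2$.

Let $n_j$ count the times $t\le m$ at which $Z_{t,j}$ is nonzero and differs from every other $Z_{t,i}$. It is binomial with $m$ trials and success probability
$$p_*=\frac{d'}N\Big(1-\frac1N\Big)^{N-1}\ge\frac{d'}{eN}.$$
Whatever the assignments,
$$w^\top\Gamma w=\tau^2\sum_{t\le m}\Big\|\sum_jw_j\xi_{t,j}Z_{t,j}\Big\|^2\ge\sum_j\chi_jw_j^2,\qquad\chi_j=\tau^2n_j/4.$$
Hence (14) is at least $\mathbb E[\{\sum_j(\sigma^2+\chi_j)^{-1}\}^{-1}]$. Apply Jensen's inequality, and then (15) with $a=p_*\rho^2/\pi^2$ and $\delta=1/(mp_*)$:
$$N\mathcal R-\sigma^2\ge p_*\Big(\frac{\pi^2}{\rho^2}+\frac3{T\sigma^2}\Big)^{-1}\ge\frac{d'}{36N}\min(\rho^2,T\sigma^2).$$

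### D.4 Parts 2 and 3

Let $\mu$ be uniform on the $d$ basis vectors, and keep the same $\phi_t$ and prior. Under independent randomization the $x_j$ are independent and symmetric about zero. Changing the sign of one $x_j$ shows that the off-diagonal entries of $(\sigma^2I+\Gamma)^{-1}$ have mean zero. Thus
$$\mathbb E\big[\mathbf 1^\top(\sigma^2I+\Gamma)^{-1}\mathbf 1\big]=N\,\mathbb E\frac1{\sigma^2+\chi},$$
where $\chi$ is a uniformly chosen eigenvalue of $\Gamma$.

We have $\|x_j\|^2=m/4$ and $\mathbb E(x_1^\top x_2)^2=m/(16d)$. Computing $\operatorname{tr}\Gamma$ and $\mathbb E\operatorname{tr}\Gamma^2$ shows that $\chi$ has mean $a=\tau^2m/4$ and variance $a^2(N-1)/(md)$. By (14), Jensen's inequality and (15),
$$N\mathcal R^{\rm ind}-\sigma^2\ge\Big(\frac1a+\frac N{md\sigma^2}\Big)^{-1}.\tag{16}$$
Part 2 follows because $a=\rho^2/\pi^2$, $m\ge T/3$ and $\pi^2+3<13$.

For part 3, let $Z_t$ equal the first basis vector, let $\phi_t=1$, and use the ball prior with $r=2\rho$. These laws lie in $\mathcal P_d$. The same argument gives (16) with $d$ replaced by $1$ and $a=\kappa_m\rho^2$. The right side is then $\rho^2(1-o(1))$, which matches the upper bound in Section D.1. ∎

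## Appendix E: Proof of Theorem 4.6

**Upper bound.** Use the procedure in the statement with a random strategy $\mathsf S$. Given $\mathsf S$, the design is coupled and the estimator is unbiased. By (8), the $Z_{t,j}$ are i.i.d. from $\mu$ at each $t$. Identity (5), averaged over $\mathsf S$, gives
$$T\,\mathbb E(\hat\beta-\beta)^2\le\sigma^2\,\mathbb E\|w\|^2+T\sum_tb_t^2\,\mathbb E\Big(\sum_jw_j\xi_{t,j}h_t(Z_{t,j})\Big)^2\le\sup_{h\in\mathcal C}\mathbb E\,\mathcal L(\mathsf S,h).$$
Take the infimum over $\mathsf S$.

**Duality.** For a probability measure $\nu$ on $\mathcal C$, put $\mathcal V(\nu)=\inf_{\mathsf s}\int\mathcal L(\mathsf s,h)\,d\nu(h)$. The payoff $\int\mathbb E\mathcal L(\mathsf S,h)\,d\nu(h)$ is affine in the law of $\mathsf S$. It is affine and weakly continuous in $\nu$, which ranges over a compact convex set. Under these conditions Fan's (1953) minimax theorem allows the supremum and infimum to be exchanged, so
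$$\sup_\nu\mathcal V(\nu)=\mathcal V_N.$$

**Lower bound.** Fix $\nu$, a coupled design and an estimator. Draw $h_1,\dots,h_m$ independently from $\nu$. Given them, apply Lemma D.1 with $\phi_t=h_t$, with $\sigma^2/T$ in place of $\sigma^2$, and with the ball prior of radius $T^{-1/2}$. The resulting laws lie in $\mathcal P_{\mu,\mathcal C}$. Put
$$y_t=\big(\xi_{t,j}h_t(Z_{t,j})\big)_{j\le N},\qquad\hat\Gamma=\frac1m\sum_{t\le m}y_ty_t^\top.$$
Averaging the lemma over the $h_t$ gives
$$T\sup_P\mathbb E(\hat\beta-\beta)^2\ge\kappa_m\,\mathbb E\min_{\mathbf 1^\top w=1}w^\top(\sigma^2I+\hat\Gamma)w.\tag{17}$$

Let $\mathcal E_t=\mathcal G_t\vee\sigma(h_1,\dots,h_t)$ and $\bar\Gamma=m^{-1}\sum_{t\le m}\mathbb E[y_ty_t^\top\mid\mathcal E_{t-1}]$. All outcomes up to time $m$ are zero, so $\mathcal G_m$ is independent of $h_1,\dots,h_m$. Given $\mathcal E_{t-1}$, the $Z_{t,j}$ are i.i.d. from $\mu$, the assignments follow some one-time law $\mathsf D$, and $h_t\sim\nu$ is independent of both. Therefore, almost surely,
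$$w^\top(\sigma^2I+\bar\Gamma)w\ge\mathcal V(\nu)\quad\text{for every }w\text{ with }\mathbf 1^\top w=1.$$

Let $\varepsilon=\|\hat\Gamma-\bar\Gamma\|_F/\sigma^2$. Since $\bar\Gamma\succeq0$, we have $\sigma^2I+\hat\Gamma\succeq(1-\varepsilon)(\sigma^2I+\bar\Gamma)$. The minimum in (17) is thus at least $(1-\varepsilon)\mathcal V(\nu)$. This also holds when $\varepsilon>1$, because the minimum is nonnegative.

Let $C_0=\sup_{h\in\mathcal C}\|h\|_\infty$. Then $\|y_ty_t^\top\|_F\le NC_0^2/4$. Orthogonality of martingale differences gives $\mathbb E\varepsilon\le NC_0^2/(4\sigma^2\sqrt m)$. Taking the supremum over $\nu$,
$$T\,\mathcal R(\mathcal P_{\mu,\mathcal C})\ge\kappa_m\Big(1-\frac{NC_0^2}{4\sigma^2\sqrt m}\Big)\mathcal V_N.$$
The factor multiplying $\mathcal V_N$ tends to one when $T/N^2\to\infty$, and $\mathcal V_N\ge\sigma^2/N>0$. ∎
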